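# SOLVING THE MAXQP SDP IN NEARLY LINEAR TIME, BEYOND THE REACH OF MATRIX–VECTOR METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best node-weighted KL geometry for Min-$k$-Partition on a signed graph solves a classical semidefinite program (SDP), the relaxation of maximizing $x^\top Wx$ over sign vectors (MaxQP). Existing nearly linear-time solvers have an additive error that can exceed the optimum by a factor polynomial in the number of nodes $N$. We solve this SDP to *relative* error $\varepsilon$ in time $\tilde O(m\varepsilon^{-5})$ on every graph with $m$ edges of arbitrary signs and weights. We also prove that no method based on matrix–vector products can do the same. At constant accuracy, $\tilde\Theta(N^{1/3})$ products are necessary and sufficient, and on $\chi$-colorable graphs the number is $\tilde\Theta(\min\{\sqrt\chi,N^{1/3}\})$. Our solver avoids this barrier by updating one node at a time. It yields, in nearly linear time, a near-optimal geometry, the Charikar–Wirth $O(\log N)$ approximation for MaxQP, and a relative-error solution of the signed Frieze–Jerrum relaxation for fixed $k$.

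## 1 INTRODUCTION

MaxQP asks for a vector $x\in\{\pm1\}^N$ that maximizes $x^\top Wx$, where $W$ is symmetric with zero diagonal. It captures Ising ground states and the gain of the best cut over a random cut. Its SDP relaxation, whose value we denote by $S(W)$, gives an $O(\log N)$ approximation (Nemirovski et al., 1999; Charikar & Wirth, 2004). The dual of this SDP recently appeared in learned optimization. Anonymous (2027) choose the node weights of a KL divergence by minimizing a spectral smoothness bound, and the minimum equals $S(W)/N$. They obtain a closed form for nonnegative graphs. For signed graphs they run a time-limited spectral-bundle method, which is guaranteed only to match uniform weights.

Fast solvers for this SDP measure error on a larger scale than $S(W)$. Matrix multiplicative weights (Arora & Kale, 2007) and its refinement by Lee & Padmanabhan (2020) reach additive error $\varepsilon\|W\|_{1,1}$, where $\|W\|_{1,1}=\sum_{i,j}|W_{ij}|$. The latter takes time $\tilde O(m\varepsilon^{-3.5})$. Brandão et al. (2022) reach error $\varepsilon N\|W\|$. Local optima of the rank-$d$ factorization have error at most $(S(W)+S(-W))/(d-1)$ (Mei et al., 2017). For $W=I-\mathbf 1\mathbf 1^\top$, all three scales have order $N^2$, whereas $S(W)=N$. Relative error is available from Arora et al. (2005), whose running time exceeds the input size by a factor of up to $N^{3/2}$, or from dense linear algebra (e.g., Augustino et al., 2023). To our knowledge, no nearly linear-time algorithm was known even for a constant factor.

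The difficulty is that the problem is one-sided. For bipartite $W$, which gives the bilinear Grothendieck program, the spectrum is symmetric. In general, the negative eigenvalues may be $N-1$ times larger in magnitude than the positive ones that determine the optimum. We show that this imbalance slows every method that updates all nodes through products with $W$. A single-node update is unaffected, because its curvature is a diagonal entry and $W$ has zero diagonal.

The contributions of this work are the following:

- **Relative Error in Nearly Linear Time.** For every signed graph, we compute primal and dual solutions within a factor $1+\varepsilon$ of each other in time $\tilde O(m\varepsilon^{-5})$ (Theorem 3.1).
- **Tight Matrix–Vector Complexity.** We determine the number of products needed at constant accuracy, up to logarithmic factors (Theorem 4.1). The lower bound covers Lanczos-based bundle methods and matrix multiplicative weights.
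- **Partitioning Guarantees.** We approximate the optimal gain over a random $k$-partition within $O(k\log N)$, and we extend the solver to side constraints (Section 5).

Several ingredients come from earlier work. Combining a resolvent with a stochastic solver follows shift-and-invert eigenvector methods (Garber et al., 2016). Improving a preconditioner in stages is used by Jambulapati et al. (2023). The coordinate-ascent analysis is that of Richtárik & Takáč (2014), and our use of Gaussian truncation resembles that of Charikar & Wirth (2004). The lower bound is a reduction from Braverman et al. (2020). A related exponent $1/3$ occurs in testing positive semidefiniteness (Needell et al., 2022).

## 2 PRELIMINARIES: GEOMETRY SELECTION AS AN SDP

Let $W\in\mathbb R^{N\times N}$ be symmetric, with zero diagonal and $m$ nonzero entries. Zero rows can be deleted, so we assume there are none. For $y\ge0$, write $|y|=\sum_i y_i$. Time counts real arithmetic operations, elementary functions, and random draws. The notation $\tilde O$ hides powers of logarithms of the input size, the inverse accuracy, and the inverse failure probability.

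For positive weights $p$ with $|p|=N$, let $P=\operatorname{diag}(p)$ and
$$L_p=\lambda_{\max}(P^{-1/2}WP^{-1/2}).$$
Anonymous (2027) show that the relaxed Min-$k$-Partition objective is $L_p$-smooth relative to the $p$-weighted KL divergence. *Geometry selection* asks for weights attaining $L^\star=\min_p L_p$.

Let $\mathcal G=\{G\succeq0: G_{ii}\le1\text{ for all }i\}$. Since $W$ has zero diagonal, requiring $G_{ii}=1$ would not change the optimum below. SDP duality gives
$$S(W):=\max_{G\in\mathcal G}\langle W,G\rangle=\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq W\}.\tag{1}$$
The matrix $L_pP$ is dual feasible. Conversely, a feasible $D$ has positive diagonal, and $p_i=ND_{ii}/\operatorname{tr}D$ satisfies $L_p\le\operatorname{tr}D/N$. Hence $L^\star=S(W)/N$, which is a form of the eigenvalue bound of Delorme & Poljak (1993). The diagonally dominant matrix $G=I+\operatorname{sign}(W)/N$ shows that
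$$S(W)\ge\|W\|_{1,1}/N\ge\|W\|_F/N.\tag{2}$$

## 3 GEOMETRY SELECTION IN NEARLY LINEAR TIME

**Theorem 3.1 (Relative-error solver).** *Let $\varepsilon,\eta\in(0,1/2]$. There is a randomized algorithm with expected running time $\tilde O(m\varepsilon^{-5})$ that, with probability at least $1-\eta$, returns a diagonal $D\succeq W$ and a matrix $V$ with unit rows and $\tilde O(\varepsilon^{-2})$ columns such that*
$$\operatorname{tr}D\le(1+\varepsilon)\langle W,VV^\top\rangle.$$
*In particular, the weights $p_i=ND_{ii}/\operatorname{tr}D$ satisfy $L_p\le(1+\varepsilon)L^\star$. The algorithm also returns $x\in[-1,1]^N$ with $x^\top Wx\ge S(W)/O(\log(N/\varepsilon))$.*

The algorithm works in stages, each of which uses the current geometry to halve the duality gap.

### 3.1 Resolvent Formulation

Let $\delta=c\varepsilon$ for a small absolute constant $c$. A stage starts from a diagonal $D\succeq W$ with
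$$\pi_i:=D_{ii}/\operatorname{tr}D\ge\delta/(2N)\quad\text{for all }i.\tag{3}$$
For $y\in\mathbb R^N_+$, define
$$A=D^{-1/2}WD^{-1/2},\quad K=3I-2A,\quad M(y)=K+\operatorname{diag}(y_i/\pi_i),\quad R(y)=4M(y)^{-1}.$$
Because $A\preceq I$ and $A$ has zero diagonal,
$$M(y)\succeq K\succeq I,\qquad K_{ii}=3,\qquad 0\prec R(y)\preceq4I.\tag{4}$$

Making $|y|+\lambda_{\max}(R(y))$ small produces a better geometry.

**Lemma 3.2 (Dual recovery).** *If $\mu\ge\lambda_{\max}(R(y))$, then $D'=\frac12D\operatorname{diag}(3+y_i/\pi_i-4/\mu)$ satisfies*
$$D'\succeq W,\qquad 2\operatorname{tr}D'\le(|y|+\mu-1)\operatorname{tr}D.$$

Our basic subroutine $\mathrm{BOX}(y,u,r)$ maximizes
$$Q_{y,u}(v)=2u^\top v-v^\top M(y)v\quad\text{over}\quad\mathcal V_r=\{v: v_i^2\le r\pi_i\text{ for all }i\}.$$
For $r=\infty$ it solves a linear system in $M(y)$. For every $v$,
$$Q_{y,u}(v)\le u^\top M(y)^{-1}u\le\|u\|^2.\tag{5}$$
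The condition number of $K$ can have order $N$. Nevertheless, a logarithmic number of passes over the graph suffices.

**Lemma 3.3 (Single-node updates).** *Start at $v=0$ and repeatedly maximize $Q_{y,u}$ over one uniformly random coordinate within $\mathcal V_r$. Each step takes expected time $O(m/N)$. After $t$ steps, the expected suboptimality is at most $(1-\frac1{3N})^t\|u\|^2$.*

### 3.2 Width Doubling

Linearizing the largest eigenvalue leads to the convex function
$$\psi(y)=\langle\Sigma,M(y)^{-1}\rangle,\qquad\Sigma\succeq0,\quad\operatorname{tr}\Sigma\le5,$$
where $\Sigma$ is accessible through Gaussian samples. The gradient of $\psi$ can be polynomially large, so the usual mirror-descent bound is too weak. We therefore use the envelopes
$$\psi_r(y)=\min_{z\ge0}\{\psi(y+z)+r|z|\},\qquad r\ge1.$$
Each $\psi_r$ is convex. Since $0\le\psi\le5$, a minimizer exists and satisfies $|z|\le5/r$.

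**Lemma 3.4 (Random boxes dominate the envelope).** *Let $\gamma\in(0,1)$, $\Lambda=4\log(13\sqrt N/\gamma)$, and $u\sim\mathcal N(0,\Sigma)$. Then*
$$\mathbb E\max_{v\in\mathcal V_{r\Lambda}}Q_{y,u}(v)\ge\psi_r(y)-\gamma.$$

At level $r$, box solutions supply stochastic gradients of size $\tilde O(r)$, while the remaining correction has size $O(1/r)$. The product is $\tilde O(1)$, so mirror descent passes quickly from level $r$ to level $2r$. After logarithmically many doublings, the envelope equals $\psi$. The first level also yields a primal solution.

**Proposition 3.5 (Width doubling).** *Using $\tilde O(\delta^{-2})$ samples and calls to* BOX*, Algorithm 1 returns $x\ge0$ and $G\in\mathcal G$ with*
$$\mathbb E\big[|x|+\psi(x)\big]\le\tfrac12\operatorname{tr}\Sigma+\frac{\mathbb E\langle W,G\rangle}{\operatorname{tr}D}+O(\delta).$$

### 3.3 Recurrent Refinement of the Geometry

Algorithm 2 uses these vectors as conditional-gradient directions for a smoothed version of $|y|+\lambda_{\max}(R(y))$.

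**Proposition 3.6 (One stage halves the gap).** *Using $\tilde O(\delta^{-5})$ calls to* BOX*, Algorithm 2 returns $G\in\mathcal G$ and a diagonal $D^+\succeq W$ satisfying (3) such that, for an absolute constant $C$,*
$$\mathbb E\operatorname{tr}D^+\le(\tfrac12+C\delta)\operatorname{tr}D+\tfrac12\mathbb E\langle W,G\rangle.$$

Iterating this stage proves Theorem 3.1. Appendix A gives the algorithms and the convention for subroutine failures under which the two propositions are stated. Appendix B contains the proofs.

## 4 THE COMPLEXITY OF MATRIX–VECTOR METHODS

A *matrix–vector method* learns about $W$ only through products $v\mapsto Wv$. It may be adaptive and randomized, and its other computations are free. We call $W$ *$\chi$-colorable* if the graph of its nonzero entries is.

**Theorem 4.1 (Tight product complexity).** *Fix $\varepsilon\in(0,1/2]$, and let $\chi\ge2$ and $N\ge4$. Consider finding $p$ with $L_p\le(1+\varepsilon)L^\star$, with probability $2/3$, for every $\chi$-colorable $W$ on at most $N$ nodes. Put $\Delta=\min\{\sqrt\chi,N^{1/3}\}$.*

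*(i) $\tilde O(\Delta)$ products suffice.*

*(ii) $\Omega(\Delta/\sqrt{\log N})$ products are necessary.*

For signed graphs, the spectral-bundle method of Anonymous (2027) accesses $W$ only through Lanczos products. It therefore needs $\tilde\Omega(N^{1/3})$ products in the worst case to come within a factor $3/2$ of the best geometry, however it is tuned. The algorithm of Theorem 3.1 costs as much as polylogarithmically many products.

## 5 CONSEQUENCES FOR MIN-$k$-PARTITION

The cost of a labeling $\sigma\in[k]^N$ is $f(\sigma)=\frac12\sum_{i,j}W_{ij}\mathbf 1\{\sigma_i=\sigma_j\}$. Its *gain* over a uniformly random labeling is $\frac1{2k}\sum_{i,j}W_{ij}-f(\sigma)$. For $k=2$, maximizing the gain is MaxQP for $-W$.

**Corollary 5.1 (Approximating the gain).** *In expected time $\tilde O(mk)$ one can find, with high probability, a $k$-partition whose gain is within a factor $O(k\log N)$ of the optimum.*

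**Theorem 5.2 (Lower bound for partitions).** *There is an absolute constant $C'$ such that, for $1\le a\le N/(C'\log N)$, the following holds. A matrix–vector method that finds a $2$-partition with at least $1/a$ of the optimal gain, with probability $2/3$ on every graph with at most $N$ nodes, needs $\Omega\big((N/(a\log N))^{1/3}\big)$ products.*

A layer of width $d$ in the lifted network of Anonymous (2027) uses $d$ products. To match Corollary 5.1 for $k=2$ on all signed graphs, that pipeline must therefore spend $\tilde\Omega(N^{1/3})$ products in total, whatever its trained parameters.

The solver also accommodates constraints that hold with slack at the identity.

**Corollary 5.3 (Side constraints).** *Let $B_1,\dots,B_q$ be symmetric with zero diagonal and $\|B_e\|_{1,1}\le\rho$, where $\rho\ge1$. Let $m'$ count the nonzero entries of $W$ and all $B_e$. With high probability, a feasible $(1-\varepsilon)$-optimal solution of*
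$$\max\{\langle W,G\rangle: G\in\mathcal G,\ \langle B_e,G\rangle\le1\text{ for all }e\}$$
*can be found in factored form in expected time $\tilde O(m')\operatorname{poly}(\rho/\varepsilon)$.*

Taking the objective $-W$ and imposing $G_{ij}\ge-1/(k-1)$ on the edges gives the edge-constrained relaxation of Frieze & Jerrum (1997), with $\rho=k-1$. The error is relative to the relaxed gain, however small that gain is compared with the total edge weight.

## 6 CONCLUSION

The MaxQP relaxation, and with it geometry selection on signed graphs, can be solved to any constant relative accuracy in nearly linear time. Matrix–vector methods need $\tilde\Theta(N^{1/3})$ products for the same task, so sequential node updates are polynomially more powerful here. Our results are theoretical. The exponent of $1/\varepsilon$ is larger than in the best additive-error solvers, and we have not determined its optimal value.

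## A ALGORITHMS AND NUMERICAL SAFEGUARDS

### A.1 Algorithms

The parameters are
$$J=\lceil\log_2(10N/\delta)\rceil,\qquad\gamma=\delta/J,\qquad\Lambda=4\log(13\sqrt N/\gamma),$$
$$T=\Theta(\Lambda^2\gamma^{-2}\log N),\qquad\beta=\delta^{-1}\log N,\qquad\alpha=\delta/(16\beta).$$
We use Hedge (Freund & Schapire, 1997). With $n$ experts and any sequence of losses in $[-L,L]$, its average regret over $T$ rounds is $O(L\sqrt{\log n/T})$.

**Algorithm 1: Width doubling.** The input is a sampler for $\mathcal N(0,\Sigma)$.

1. Set $x=0$. Perform steps 2–4 for $r=1,2,4,\dots,2^{J-1}$.
2. Run $T$ rounds of Hedge on the $N+1$ vertices of $\mathcal Z_r=\{z\ge0:|z|\le5/r\}$. In round $t$:
   - let $z_t$ be the mean of Hedge's distribution;
   - draw a fresh sample $u_t$ and set $v_t=\mathrm{BOX}(x+z_t,u_t,2r\Lambda)$;
   - charge loss $0$ to the origin and $(5/r)(1-v_{t,i}^2/\pi_i)$ to the vertex $(5/r)e_i$.
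3. Set $x\leftarrow x+\frac1T\sum_tz_t$.
4. If $r=1$, set $w_{t,i}=v_{t,i}/\sqrt{\pi_i}$, $\bar G=\frac1T\sum_tw_tw_t^\top$, and $G=\bar G/\max\{1,\max_i\bar G_{ii}\}$.
5. Return $x$ and $G$, the latter in factored form.

**Algorithm 2: One stage.** The input is a diagonal $D\succeq W$ satisfying (3).

1. Set $y=0$ and $G=0$. Repeat steps 2–3 exactly $\lceil\alpha^{-1}\log(5/\delta)\rceil$ times.
2. Compute $\tau\in(1\pm\delta)\operatorname{tr}e^{\beta R(y)}$. Run Algorithm 1 with $\Sigma=4e^{\beta R(y)}/\tau$ to obtain $(x,G')$.
3. Set $y\leftarrow(1-\alpha)y+\alpha x$. Replace $G$ by $G'$ if $\langle W,G'\rangle>\langle W,G\rangle$.
4. Compute $\tau$ for the final $y$, set $\mu=\beta^{-1}\log(2\tau)$, and form $D'$ as in Lemma 3.2.
5. Return $G$ and $D^+=D'+(\delta\operatorname{tr}D'/N)I$.

### A.2 Inexact Subroutines

Let $\zeta=(\delta/N)^{C_1}$ and $\eta'=\eta\zeta$ for a sufficiently large constant $C_1$.

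**Box problems.** By Lemma 3.3 and Markov's inequality, expected time $\tilde O(m)$ suffices to find a feasible $v$ with suboptimality at most $\zeta^2\|u\|^2$, except with probability $\eta'$. Since $M(y)\succeq I$, the maximizer $v^\star$ satisfies $Q_{y,u}(v^\star)-Q_{y,u}(v)\ge\|v-v^\star\|^2$ for all feasible $v$. Thus the output has $\|v-v^\star\|\le\zeta\|u\|$. Taking $v=0$ and using (5) gives $\|v^\star\|\le\|u\|$.

**Exponentials.** Let $R=R(y)$ and $F=e^{\beta R/2}$. One call with $r=\infty$ applies $R$ to a vector $g$ with error at most $4\zeta\|g\|$. By induction, $j$ successive calls compute $R^jg$ with error at most $\big((\|R\|+4\zeta)^j-\|R\|^j\big)\|g\|$. The Taylor polynomial of degree $O(\beta+\log(1/\zeta))$ approximates $F$ within $\zeta$, and $\|F\|\ge1$. Hence $\tilde O(\delta^{-1})$ calls compute $Fg$ with error at most
$$\big((e^{2\beta\zeta}-1)\|F\|+\zeta\big)\|g\|=O(\beta\zeta)\|F\|\|g\|.\tag{6}$$

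**Traces.** The mean of $\|Fg\|^2$ over $O(\delta^{-2}\log(1/\eta'))$ standard Gaussian vectors lies in $(1\pm\delta/2)\operatorname{tr}F^2$, except with probability $\eta'$ (Avron & Toledo, 2011). By the same bound, the mean of $\|g\|^2$ is at most $2N$. Since $\|F\|^2\le\operatorname{tr}F^2$, the error (6) changes the estimate by a relative amount $O(\beta\zeta N)\le\delta/2$. This provides $\tau$.

**Samples.** The vector $u=2Fg/\sqrt\tau$ has law $\mathcal N(0,\Sigma)$ and norm $O(\|g\|)$. We compute $\tilde u$ with $\|\tilde u-u\|=O(\beta\zeta)\|g\|$ and pass it to BOX. The returned vector and the maximizer for $u$ both have norm $O(\|g\|)$, and $|Q_{y,u}(v)-Q_{y,\tilde u}(v)|\le2\|u-\tilde u\|\|v\|$. The returned vector is therefore feasible, and its expected suboptimality for the *exact* sample is $O(\beta\zeta N)\le\gamma$. In the proofs, $u_t$ denotes the exact sample.

**Failures.** We analyze an idealized run in which each failed box solve or trace estimate is replaced by an exact answer. Propositions 3.5 and 3.6 refer to this run. By a union bound, the actual run of Appendix B.6 agrees with it except with probability $\eta/2$. All iteration counts are fixed in advance, and the algorithm aborts if an operation is undefined. Failures therefore do not affect the time bound.

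## B PROOFS FOR THE NEARLY LINEAR-TIME SOLVER

### B.1 Proof of Lemma 3.2

*Proof.* The hypothesis says that $M(y)\succeq(4/\mu)I$. Equivalently, $2A\preceq\operatorname{diag}(3+y_i/\pi_i-4/\mu)$. Congruence by $D^{1/2}$ gives $W\preceq D'$. Since $\sum_i\pi_i=1$ and $\mu+4/\mu\ge4$,
$$2\operatorname{tr}D'/\operatorname{tr}D=3+|y|-4/\mu\le|y|+\mu-1.\qquad\square$$

### B.2 Proof of Lemma 3.3

*Proof.* Updating coordinate $i$ requires only row $i$ of $K$, which gives the cost per step. Write
$$-Q_{y,u}(v)=g(v)+\sum_ih_i(v_i),\qquad g(v)=v^\top Kv-2u^\top v,\qquad h_i(t)=y_it^2/\pi_i.$$
Let $v^\star$ be the maximizer and $d=v^\star-v$. Moving coordinate $i$ by $d_i/3$ is feasible. As $K_{ii}=3$ and $h_i$ is convex, this changes $-Q_{y,u}$ by at most
$$\tfrac13\big[\partial_ig(v)d_i+d_i^2+h_i(v_i^\star)-h_i(v_i)\big].$$
Exact coordinate optimization does at least as well. Since $K\succeq I$,
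$$\nabla g(v)^\top d+\|d\|^2\le\nabla g(v)^\top d+d^\top Kd=g(v^\star)-g(v).$$
Averaging over $i$, the expected improvement is at least $\frac1{3N}(Q_{y,u}(v^\star)-Q_{y,u}(v))$. By (5), the initial suboptimality is at most $\|u\|^2$. $\square$

### B.3 Proof of Lemma 3.4

*Proof.* Let $z$ attain $\psi_r(y)$, and put $v=M(y+z)^{-1}u$. Differentiating the inverse gives
$$-\partial_i\psi(y+z)=\frac{\big(M(y+z)^{-1}\Sigma M(y+z)^{-1}\big)_{ii}}{\pi_i}=\frac{\mathbb Ev_i^2}{\pi_i}.\tag{7}$$
The optimality conditions for $z$ thus say that $\mathbb Ev_i^2\le r\pi_i$, with equality when $z_i>0$. Consequently,
$$\mathbb EQ_{y,u}(v)=\mathbb E\Big[u^\top M(y+z)^{-1}u+\sum_i\frac{z_iv_i^2}{\pi_i}\Big]=\psi(y+z)+r|z|=\psi_r(y).$$
Each $v_i$ is a centered Gaussian, so $\Pr[v\notin\mathcal V_{r\Lambda}]\le2Ne^{-\Lambda/2}$. On this event, replace $v$ by $0$. We have $\mathbb E\|u\|^4\le3(\operatorname{tr}\Sigma)^2\le75$. By (5) and Cauchy–Schwarz, the replacement loses at most $\sqrt{150N}\,e^{-\Lambda/4}\le\gamma$ in expectation. $\square$

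### B.4 Proof of Proposition 3.5

*Proof.* Fix a level $r$ and condition on the preceding levels. Let $x$ and $x^+$ be the vectors before and after this level. Define the affine functions
$$\ell_t(z)=|z|+Q_{x+z,u_t}(v_t)=Q_{x,u_t}(v_t)+\sum_iz_i\Big(1-\frac{v_{t,i}^2}{\pi_i}\Big).$$
The losses given to Hedge are the values of $\ell_t-\ell_t(0)$ at the vertices of $\mathcal Z_r$. They lie in $[-10\Lambda,10\Lambda]$ because $v_t\in\mathcal V_{2r\Lambda}$. By the choice of $T$, every outcome satisfies
$$\frac1T\sum_t\ell_t(z_t)\le\min_{z\in\mathcal Z_r}\frac1T\sum_t\ell_t(z)+\gamma.$$
The sample $u_t$ is independent of $z_t$. Lemma 3.4 and Appendix A.2 give
$$\mathbb E\ell_t(z_t)\ge\mathbb E\big[|z_t|+\psi_{2r}(x+z_t)\big]-2\gamma.$$
By convexity of $\psi_{2r}$,
$$\mathbb E\big[|x^+|+\psi_{2r}(x^+)\big]\le|x|+\mathbb E\min_{z\in\mathcal Z_r}\frac1T\sum_t\ell_t(z)+3\gamma.\tag{8}$$

**The first level.** Here $r=1$ and $x=0$. From $2u^\top v\le\frac12\|u\|^2+2\|v\|^2$ and $A\preceq I$,
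$$Q_{0,u}(v)\le\tfrac12\|u\|^2+2v^\top Av-\|v\|^2\le\tfrac12\|u\|^2+v^\top Av.$$
Write $\bar G=(1+\xi)G$, where $\xi=\max\{0,\max_i\bar G_{ii}-1\}$. Let $\nu=\langle W,G\rangle/\operatorname{tr}D$. Then $G\in\mathcal G$, so $\nu\le1$ by (1). Since $v_t^\top Av_t=w_t^\top Ww_t/\operatorname{tr}D$,
$$\min_{z\in\mathcal Z_1}\frac1T\sum_t\ell_t(z)=\frac1T\sum_tQ_{0,u_t}(v_t)-5\xi\le\frac1{2T}\sum_t\|u_t\|^2+(1+\xi)\nu-5\xi.$$
Moreover, $(1+\xi)\nu-5\xi\le\nu$. Hence (8) gives
$$\mathbb E\big[|x^+|+\psi_2(x^+)\big]\le\tfrac12\operatorname{tr}\Sigma+\mathbb E\nu+3\gamma.\tag{9}$$

**Later levels.** Let $z$ attain $\psi_r(x)$. It lies in $\mathcal Z_r$ and does not depend on the samples of this level. By (5), $\mathbb E\ell_t(z)\le|z|+\psi(x+z)\le\psi_r(x)$. Thus (8) gives
$$\mathbb E\big[|x^+|+\psi_{2r}(x^+)\big]\le|x|+\psi_r(x)+3\gamma.\tag{10}$$

**Termination.** By (3), (4), and (7), we have $-\partial_i\psi\le5/\pi_i\le10N/\delta\le2^J$ everywhere on $\mathbb R_+^N$. Therefore $\psi_{2^J}=\psi$. Chaining (9) and (10) proves the claim with error $3J\gamma=3\delta$. The number of samples and calls is $JT=\tilde O(\delta^{-2})$. $\square$

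### B.5 Proof of Proposition 3.6

*Proof.* Define
$$\Phi(y)=|y|+\beta^{-1}\log\operatorname{tr}e^{\beta R(y)}.$$
Fix one iteration and condition on the past. Let $Z=e^{\beta R(y)}/\operatorname{tr}e^{\beta R(y)}$ and $h(z)=|z|+\langle Z,R(z)\rangle$. The entropy of $Z$ is at most $\log N$, so
$$\Phi(y)=h(y)-\beta^{-1}\operatorname{tr}(Z\log Z)\le h(y)+\delta.\tag{11}$$

Let $y^+=(1-\alpha)y+\alpha x$ and $E=R(x)-R(y)$. By (4), $\|E\|\le4$. Operator convexity of the inverse gives $R(y^+)\preceq R(y)+\alpha E$. We apply monotonicity of the trace exponential, the Golden–Thompson inequality, and $e^t\le1+t+t^2$ for $|t|\le1$:
$$\operatorname{tr}e^{\beta R(y^+)}\le\operatorname{tr}\big(e^{\beta R(y)}e^{\alpha\beta E}\big)\le\big(1+\alpha\beta\langle Z,E\rangle+16\alpha^2\beta^2\big)\operatorname{tr}e^{\beta R(y)}.$$
Taking logarithms and using $16\alpha\beta=\delta$ and (11), we obtain
$$\Phi(y^+)\le\Phi(y)+\alpha\big(h(x)-h(y)+\delta\big)\le(1-\alpha)\Phi(y)+\alpha\big(h(x)+2\delta\big).\tag{12}$$

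The covariance passed to Algorithm 1 is $\Sigma=4\theta Z$ with $|\theta-1|\le2\delta$. Hence $\operatorname{tr}\Sigma\le4+8\delta\le5$ and $|\psi(x)-\langle Z,R(x)\rangle|\le8\delta$. Proposition 3.5 gives
$$\mathbb Eh(x)\le2+\mathbb E\langle W,G'\rangle/\operatorname{tr}D+O(\delta).$$
The final $G$ has nonnegative value and is at least as good as every $G'$. Since $\Phi(0)\le5$, unrolling (12) shows that the final $y$ satisfies
$$\mathbb E\Phi(y)\le2+\mathbb E\langle W,G\rangle/\operatorname{tr}D+O(\delta).$$

In step 4, $2\tau$ lies between $\operatorname{tr}e^{\beta R(y)}$ and four times that value. Thus $\mu\ge\lambda_{\max}(R(y))$ and $|y|+\mu\le\Phi(y)+2\delta$. Lemma 3.2 gives $D'\succeq W$ and
$$2\,\mathbb E\operatorname{tr}D'\le(1+O(\delta))\operatorname{tr}D+\mathbb E\langle W,G\rangle.$$
Step 5 ensures (3) and multiplies the trace by $1+\delta$. The stated bound follows because $\langle W,G\rangle\le\operatorname{tr}D$.

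There are $\tilde O(\delta^{-2})$ iterations. Each uses $\tilde O(\delta^{-2})$ samples, and each sample uses $\tilde O(\delta^{-1})$ calls to BOX. Evaluating $\langle W,G'\rangle$ takes a further $T$ products with $W$ per iteration. $\square$

### B.6 Proof of Theorem 3.1

*Proof.* Start from $D_0=tI$ with $\|W\|_F\le t\le2\|W\|_F$. Then $D_0\succeq W$, condition (3) holds, and (2) gives $\operatorname{tr}D_0\le2N^2S(W)$.

Run $n=O(\log(N/\delta))$ stages, producing $D_1,\dots,D_n$. Let $G$ be the best primal solution over all stages. For small $\delta$, Proposition 3.6 yields
$$\mathbb E\operatorname{tr}D_n\le\Big(\frac34\Big)^n\operatorname{tr}D_0+\frac{\mathbb E\langle W,G\rangle}{1-2C\delta}\le\mathbb E\langle W,G\rangle+O(\delta)S(W).$$
The gap $\operatorname{tr}D_n-\langle W,G\rangle$ is nonnegative. If $c$ is small enough, Markov's inequality bounds it by $\varepsilon S(W)/2$ with probability at least $1/2$.

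Repeat the procedure $O(\log(1/\eta))$ times and keep the pair $(D,G)$ with the smallest gap. Including the failures in Appendix A.2, this pair is feasible and has gap at most $\frac\varepsilon2\operatorname{tr}D$ with probability at least $1-\eta$. It then satisfies $\operatorname{tr}D\le(1+\varepsilon)\langle W,G\rangle$.

The factored form gives $G=VV^\top$, where $V$ has $T$ columns and rows of norm at most one. The objective is affine in each row because $W_{ii}=0$. Replacing each row in turn by a maximizing unit vector does not decrease it and takes time $O(mT)$.

Finally, $\langle W,\bar G\rangle\ge\langle W,G\rangle>0$. Some vector $w_t$ defining $G$ therefore has $w_t^\top Ww_t\ge S(W)/(1+\varepsilon)$. Since $\|w_t\|_\infty^2\le2\Lambda=O(\log(N/\varepsilon))$, we return $x=w_t/\sqrt{2\Lambda}$. The total expected time is $\tilde O(m\varepsilon^{-5})$. $\square$

## C PROOFS FOR MATRIX–VECTOR METHODS

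### C.1 Proof of Theorem 4.1(i)

*Proof.* The starting value $t$ is obtained by Gaussian estimation of $\operatorname{tr}W^2$. Apart from BOX, the algorithm otherwise uses $W$ only through $\tilde O(1)$ products. It remains to implement BOX.

Accelerated proximal gradient minimizes the sum of a smooth strongly convex function with condition number $\kappa$ and a known closed convex function. Its error contracts at rate $1-\kappa^{-1/2}$ per gradient (Beck, 2017, Section 10.7). It thus reaches the accuracy of Appendix A.2 with $O(\sqrt\kappa\log(1/\zeta))$ gradients. We place the box constraint and $\sum_iy_iv_i^2/\pi_i$ in the known part.

**The bound $\sqrt\chi$.** We use the roots-of-unity proof of Hoffman's bound (Wocjan & Elphick, 2013). Let $U$ be diagonal, with a distinct $\chi$-th root of unity on each color class. Then $\sum_{j=0}^{\chi-1}U^jAU^{-j}=0$. Every summand is at most $I$, so $-A\preceq(\chi-1)I$. Hence $I\preceq K\preceq(2\chi+1)I$, and $\tilde O(\sqrt\chi)$ products suffice.

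**The bound $N^{1/3}$.** The matrix $B=K-I$ is positive semidefinite with trace $2N$. For a Gaussian matrix $\Omega$ with $q\ge4$ columns, let $\hat B=B\Omega(\Omega^\top B\Omega)^\dagger\Omega^\top B$. Then $0\preceq\hat B\preceq B$ and $\mathbb E\|B-\hat B\|=O(\operatorname{tr}B/q)$. This follows from Frangella et al. (2023, Proposition 2.2) and $\lambda_j(B)\le\operatorname{tr}B/j$.

The residual equals $B^{1/2}(I-\Pi)B^{1/2}$, where $\Pi$ projects onto the range of $B^{1/2}\Omega$. It therefore decreases when columns are added. By Markov's inequality, concatenating $O(\log(1/\eta'))$ independent sketches gives $\|B-\hat B\|=O(N/q)$, except with probability $\eta'$.

Move $v^\top\hat Bv$ into the known part. The remaining matrix $I+B-\hat B$ has condition number $O(1+N/q)$. The total number of products is $\tilde O(q+\sqrt{N/q})$, which is $\tilde O(N^{1/3})$ for $q=\Theta(N^{1/3})$. $\square$

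### C.2 Proofs of Theorems 4.1(ii) and 5.2

*Proof.* Let $\Gamma=XX^\top$, where $X$ is $s\times s$ with independent $\mathcal N(0,1/s)$ entries, and let $\lambda=\lambda_{\min}(\Gamma)$. Braverman et al. (2020) prove the following for an absolute $c_0>0$ and all large $s$:

> Any algorithm using at most $s/2$ products with $\Gamma$ estimates $\lambda$ with error at least $1/(4s^2)$ with probability at least $c_0$.

They also record that $s^2\lambda$ converges in distribution and that $\Pr[\|\Gamma\|\le5]\to1$. By rotational invariance, a unit eigenvector $w$ for $\lambda$ is uniform on the sphere up to sign. Thus, for a constant $C_0$ and all large $s$, the event
$$\|\Gamma\|\le5,\qquad\lambda\le C_0/s^2,\qquad\|w\|_\infty^2\le10\log s/s\tag{13}$$
has probability at least $1-c_0/3$.

**The instance.** Let $h=1/(10s^2)$, and let $t=jh$ for an integer $0\le j\le\lceil10C_0\rceil+1$. For $\kappa\ge1$, set
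$$\theta=1-t/5,\qquad b=\lceil500\kappa s^2\log s\rceil,\qquad n=2sb,$$
$$H=\begin{pmatrix}0&I-\Gamma/5\\I-\Gamma/5&0\end{pmatrix},\qquad W_0=(H-\theta I)\otimes\mathbf 1_b\mathbf 1_b^\top+\theta I_n.$$
For large $s$ we have $0<\theta\le1$. The matrix $W_0$ has zero diagonal. Its graph has two sides, each inducing $s$ disjoint cliques of size $b$, so it is $2b$-colorable. One product with $W_0$ costs two products with $\Gamma$.

Assume (13), so that $\lambda_{\max}(H)=1-\lambda/5$. We distinguish two cases.

- *Low case: $\lambda\ge t$.* Here $H\preceq\theta I$. Hence $W_0\preceq I$ and $S(W_0)\le n$.
- *High case: $\lambda\le t-h$.* The vector $x=(w,w)\otimes\mathbf 1_b/\|w\|_\infty$ lies in $[-1,1]^n$ and satisfies
$$x^\top W_0x\ge\frac h5\cdot\frac{2b^2}{\|w\|_\infty^2}\ge\frac{b^2}{250s\log s}\ge\kappa n.$$
By multilinearity, some sign vector does at least as well. In particular, $S(W_0)\ge\kappa n$.

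**Distinguishing the cases takes $\Omega(s)$ products.** Suppose a test distinguishes them with probability $2/3$ whenever (13) holds. Run it at each of the $O(1)$ thresholds $t$. With $O(1)$ repetitions per threshold, all answers are correct except with probability $c_0/3$, where either answer is allowed between the two cases.

The smallest threshold is reported low, and the largest is reported high. The first threshold $t$ reported high satisfies $t-2h<\lambda<t$. We have therefore estimated $\lambda$ within $1/(5s^2)$, with total failure probability less than $c_0$. By the quoted theorem, the test uses $\Omega(s)$ products.

**Geometry selection.** Take $\kappa=16$. Let $W$ be the disjoint union of $W_0$ and a single edge of weight $2n$, whose SDP value is $4n$. The value $S$ is additive over disjoint unions. In the low case the edge carries at least $4/5$ of $S(W)$, and in the high case $W_0$ does.

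Suppose that $L_p\le\frac32L^\star$. Restricting $L_pP\succeq W$ to the dominant part $\mathcal C$ and applying (1) gives
$$L_p\sum_{i\in\mathcal C}p_i\ge\tfrac45S(W)=\tfrac45NL^\star.$$
Hence $\sum_{i\in\mathcal C}p_i\ge\frac8{15}N>N/2$, so $p$ identifies the case.

The instance is admissible when $2b\le\chi$ and $2sb+2\le N$. Both conditions hold for $s=\lfloor c_1\Delta/\sqrt{\log N}\rfloor$ with a small constant $c_1$. If this $s$ is too small for the argument above, the claimed bound is a constant. It then holds because at least one product is needed to tell which of two disjoint edges is four times heavier than the other. This proves Theorem 4.1(ii).

**Partitions.** Take $\kappa=2a$ and use the weights $-W_0$. The gain of a sign vector $x$ is $x^\top W_0x/4$. An $a$-approximate partition has $x^\top W_0x\ge2n$ in the high case and $x^\top W_0x\le n$ in the low case. One more product distinguishes the two. The condition $2sb\le N$ allows $s=\Theta((N/(a\log N))^{1/3})$, which is large enough when $C'$ is large. This proves Theorem 5.2. $\square$

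## D PROOFS FOR MIN-$k$-PARTITION

### D.1 Proof of Corollary 5.1

*Proof.* For any labeling, the matrix with entries $\mathbf 1\{\sigma_i=\sigma_j\}-1/k$ is the Gram matrix of the vectors $e_{\sigma_i}-\mathbf 1/k$. Its diagonal is $1-1/k$, so every gain is at most $\frac{k-1}{2k}S(-W)$.

Theorem 3.1 with $\varepsilon=1/2$ gives $x\in[-1,1]^N$ with $-x^\top Wx\ge S(-W)/O(\log N)$. Choose $a\in\{-1,0,1\}^k$ with zero sum and $\|a\|^2\ge k-1$. Independently give node $i$ the label $j$ with probability $(1+x_ia_j)/k$. The expected gain is
$$-\frac{\|a\|^2}{2k^2}x^\top Wx\ge\frac1{O(k\log N)}\cdot\frac{k-1}{2k}S(-W).$$
The method of conditional expectations finds a labeling at least this good in time $O(mk)$. $\square$

### D.2 Proof of Corollary 5.3

*Proof.* Write $S=S(W)$, and let $S_B$ be the constrained optimum. Entries of matrices in $\mathcal G$ are bounded by one in absolute value. Thus $G/\rho$ is feasible for every $G\in\mathcal G$, and $S_B\ge S/\rho$.

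Compute $b\in[S,2S]$ by Theorem 3.1. Run $T'$ rounds of Hedge on the vertices of $\{z\in\mathbb R_+^q:|z|\le b\}$. In round $t$, apply Theorem 3.1 with accuracy $\varepsilon'=\varepsilon/(6\rho^2)$ to $W_t=W-\sum_ez_{t,e}B_e$, obtaining $G_t$. Choose the failure probabilities small enough for a union bound. The loss is
$$\ell_t(z)=\langle W,G_t\rangle+\sum_ez_e\big(1-\langle B_e,G_t\rangle\big).$$

Weak duality gives $|z_t|+S(W_t)\ge S_B$. Also $S(W_t)\le S+\rho b\le3\rho S$. Hence $\ell_t(z_t)\ge S_B-\varepsilon S/(2\rho)$. After subtracting $\ell_t(0)$, the vertex losses have magnitude $O(\rho S)$. With $T'=\tilde O(\rho^4/\varepsilon^2)$, the average regret is therefore at most $\varepsilon S/(2\rho)$.

Let $\bar G$ be the average of the $G_t$, and let $\xi=\max\{0,\max_e\langle B_e,\bar G\rangle-1\}$. Comparing with the best vertex gives
$$\langle W,\bar G\rangle-b\xi\ge S_B-\varepsilon S/\rho\ge(1-\varepsilon)S_B.$$
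The matrix $G=\bar G/(1+\xi)$ is feasible. Since $\langle W,G\rangle\le b$,
$$\langle W,G\rangle=\langle W,\bar G\rangle-\xi\langle W,G\rangle\ge(1-\varepsilon)S_B.$$
Each round takes expected time $\tilde O(m'\varepsilon'^{-5})$, which gives the stated bound. $\square$
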